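# THE COMPLEXITY OF SPOT-CHECKING A FORECASTER

Claude

*Autonomous unpublished manuscript*

An auditor holds the record of $n$ days of probability forecasts and outcomes. Fortnow and Vohra gave a linear-time test that passes a forecaster who knows the distribution of nature, but that an ignorant forecaster can pass on all sequences only by solving PSPACE-hard problems. We obtain the same conclusion, for instances of size $n^{\Omega(1)}$, from a deterministic test that has random access to the record, reads $O(\log n)$ bits of it, and runs in polylogarithmic time. The test fails the truth with probability at most $1/n$, and hardness holds even for forecasters who pass each sequence with probability only $1/n$. A randomized test needs to inspect just two days if a small constant gap between these passing probabilities is acceptable, and $O(\log(1/\varepsilon))$ days for a constant error $\varepsilon$. One day is not enough unless BPP = PSPACE. For deterministic tests, $o(\log n)$ bits are not enough unless PSPACE has randomized subexponential-time algorithms.

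KEYWORDS: Forecast testing, bounded rationality, probabilistically checkable proofs.

## 1. INTRODUCTION

IMAGINE AN AUDITOR who is handed the archive of a weather service. For each of $n$ days it shows the announced probability of rain and whether it rained. She does not know the distribution of the weather, but she wants her test to *pass the truth*: whatever the distribution, a service that announces the correct probabilities should rarely be failed.

This requirement is enough to make her test manipulable. Foster and Vohra (1998) showed that a randomizing forecaster who knows nothing can be calibrated on every sequence. Sandroni (2003) proved that every finite-horizon test that passes the truth can be passed ignorantly in the same way.

Fortnow and Vohra (2009) showed that such manipulation can be computationally infeasible. Their main result (their Theorem 5) is a linear-time test that passes the truth with probability $1-\varepsilon$, such that any forecaster who ignorantly passes it with probability $1-\varepsilon$ can solve PSPACE-complete problems. The test reads the outcomes as the transcript of an interactive proof. It fails the forecaster if the proof is accepted, the verifier's challenges were unpredictable, and the prover's messages were poorly predicted.

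Later work varied the setting. Hu and Shmaya (2013) gave a computable test on infinite sequences that no computable strategy can manipulate. Chung, Lui, and Pass (2013) showed that efficient tests can be passed efficiently when nature is itself implemented by a polynomial-time algorithm. Dwork, Kim, Reingold, Rothblum, and Yona (2021) derived lower bounds from BPP ≠ PSPACE for auditors who may query the predictor on inputs of their choice. We keep the setting of Fortnow and Vohra, in which the horizon is finite, nature is arbitrary, and only realized forecasts are available.

### 1.1. *Tests That Read Almost Nothing*

Auditors usually sample an archive and do not read all of it. The test of Fortnow and Vohra reads the whole problem instance and the whole proof. Padding makes this a small part of the record, but forcing the forecaster to solve instances of size $m$ still takes at least $m$ reads. We reduce this to $O(\log m)$ reads for deterministic tests, and to two for randomized tests.

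In the following results the test has random access to the record, and $n$ is sufficiently large. "Hard" means that a forecaster who succeeds on every sequence can be used to decide quantified Boolean formulas with $n^\gamma$ variables in randomized polynomial time. Here $\gamma>0$ is an absolute constant.

- For every $c$ there is a deterministic test that reads $O(\log n)$ bits, runs in time $(\log n)^{O(1)}$, passes the truth with probability $1-n^{-c}$, and is hard to pass even with probability $n^{-c}$ (Theorem 5). This is our main result.
- There are constants $p_0<p_1$ and a randomized test that reads two bits, fails the truth with probability at most $p_0$, and makes it hard to keep the probability of failure at or below $p_1$ (Theorem 3). With $O(\log(1/\varepsilon))$ bits these constants become $\varepsilon$ and $1-\varepsilon$ (Theorem 4).
- These bounds are tight under standard assumptions (Theorem 2). Up to a loss of $n^{-c}$ in probability, a test that passes the truth can be ignorantly passed in polynomial space. Polynomial time suffices if the test inspects one period. Time $2^{n^{o(1)}}$ suffices if it is deterministic and reads $o(\log n)$ bits.

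It is not enough to make the proof locally checkable. Nature supplies the verifier's challenges as well as the prover's messages, and in the usual proof systems for PSPACE one rigged challenge lets a false claim through. Fortnow and Vohra exclude this by examining the forecast of every challenge. A spot check would almost certainly overlook the rigged one. Nor will the truthful forecaster direct the auditor to it, since he only reports probabilities. All that a spot check can establish is that a constant fraction of the challenges were unpredictable. We therefore use a proof system that never discards a claim, and that stays sound when most challenges are rigged.

A second difficulty is that a spot check cannot require the forecaster to predict a long proof exactly. Our test requires him to predict approximately an answer of $O(\log n)$ bits. This produces a short list of candidate answers, and short lists turn out to suffice.

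Several ingredients are borrowed. Letting nature play both sides of a proof, and using the forecasts to certify the challenges, are the ideas of Fortnow and Vohra. The polynomials are those of Shamir (1992) and Shen (1992). Merging claims along a curve goes back to Lund, Fortnow, Karloff, and Nisan (1992), and eliminating candidates from a list to Cai and Hemachandra (1991).

The closest technical work concerns locally checkable debates and interactive proofs: Condon, Feigenbaum, Lund, and Shor (1995, 1997), Drucker (2011), and Arnon, Chiesa, and Yogev (2022). From that literature we take the ideas of restating the history in encoded form and of making the underlying game resilient to misreported moves. There, however, the prover's opponent is either a fair coin or a player who wants to expose him. Here one adversary controls both sides.

Section 2 contains definitions. Section 3 shows how to pass tests that read too little. Section 4 describes the proof system, and Section 5 builds the three tests from it.

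## 2. DEFINITIONS

There are $n$ periods. In period $t$ the forecaster announces $f_t\in[0,1]$, meant as the probability that $s_t=1$. Then the outcome $s_t\in\{0,1\}$ is revealed. The forecast may depend on $n$, on earlier outcomes, and on private coins. *Nature* is a distribution $P$ on $\{0,1\}^n$, independent of those coins. The *truthful* forecaster for $P$ announces the conditional probabilities of $P$.

A *test* is an algorithm, running in time polynomial in $n$, that is executed after the last period and outputs PASS or FAIL. It is given $n$ in binary and has random access to the record. One *read* returns either an outcome or the next unread binary digit of a chosen forecast. We use terminating expansions where possible, except that $1=0.11\ldots$. If the test is randomized, all probabilities include its coins.

A test *passes the truth with probability* $p$ if, for every $P$, the truthful forecaster passes with probability at least $p$. A forecaster *ignorantly passes with probability* $p$ if he passes with probability at least $p$ on every sequence, or equivalently under every $P$.

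**THEOREM 1** (Sandroni (2003)): *A deterministic test that passes the truth with probability $1-\varepsilon$ can be ignorantly passed with probability $1-\varepsilon$.*

All statements below are for $n$ beyond a threshold that does not depend on the forecaster or on nature.

Our tests use only the first digit of a forecast, which we term the forecaster's *call*. It is 1 if $f_t\ge 1/2$ and 0 otherwise. A period is a *miss* if the call differs from the outcome.

**LEMMA 1:**

(i) *Fix a block of consecutive periods and condition on the history before it. Any string on which the truthful forecaster would have at least $k$ misses in the block has conditional probability at most $2^{-k}$.*

(ii) *In any fixed set of $k$ periods, the truthful forecaster's miss rate exceeds $1/2+x$ with probability at most $e^{-2x^2k}$.*

(iii) *If nature tosses fresh fair coins in those $k$ periods, then any forecaster's miss rate there has mean $1/2$, and is below $1/2-x$ with probability at most $e^{-2x^2k}$.*

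PROOF: For the truthful forecaster, a miss has conditional probability at most $1/2$. Multiplying conditional probabilities gives (i), and the Azuma–Hoeffding inequality gives (ii). In (iii) the miss indicators are independent fair bits, so Hoeffding's inequality applies. *Q.E.D.*

Distances between strings are relative Hamming distances, and $H$ is the binary entropy function. For $x\le1/2$, at most $2^{H(x)k}$ strings of length $k$ lie within distance $x$ of a given one.

A *formula of size $m$* is a fully quantified Boolean formula in conjunctive normal form with $m$ variables, each occurring at most three times. Deciding such formulas is PSPACE-complete. To see this, start from an arbitrary quantified formula in conjunctive normal form. Replace the occurrences of each variable $x$ by new innermost existential variables $x^1,\dots,x^k$, and add the implications $x\to x^1\to\dots\to x^k\to x$. Unused variables can be added to increase the size.

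We say that forecasters with a given property *solve formulas of size $m$* if a single probabilistic algorithm, running in time polynomial in $n$ and using any such forecaster as a subroutine, decides every formula of size $m$ with error at most $1/3$. The algorithm may start the forecaster with fresh coins, feed him outcomes, and observe his calls. If a polynomial-time forecaster solves formulas of size $\lfloor n^\gamma\rfloor$ for all large $n$, then BPP = PSPACE.

## 3. TESTS THAT READ TOO LITTLE

We begin with the limits on what can be proved. The method is the randomized defensive forecasting of Vovk and Shafer (2005), applied to the value function studied by Vovk (2009). We only add an account of the resources it uses.

The first $B$ digits of a forecast $f$ place it in one of $2^B$ consecutive intervals, which we call *cells*. Write $j(f)$ for the cell of $f$.

**LEMMA 2:** *Let $U(j,b)\in[0,1]$ be defined for cells $j$ and outcomes $b$, and put*
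$$v=\sup_f\,\big[f\,U(j(f),1)+(1-f)\,U(j(f),0)\big].$$
*With $O(B)$ evaluations of $U$ one can find a lottery over at most two cells under which the expectation of $U(j,b)$ is at most $v$ for both values of $b$.*

PROOF: Let $\Delta_j=U(j,1)-U(j,0)$. Then $U(j,0)+f\Delta_j\le v$ for every $f$ in the closure of cell $j$. If $\Delta_j\le0$ for the first cell, choose that cell and take $f=0$ in this inequality. If $\Delta_j\geq0$ for the last cell, choose that cell and take $f=1$.

Otherwise bisection finds adjacent cells with $\Delta_{j-1}>0\ge\Delta_j$. Mix them so that $\Delta$ has mean zero. The expectation of $U$ is then the same for both outcomes. Taking $f$ to be the common endpoint of the two cells shows that it is at most $v$. *Q.E.D.*

**THEOREM 2:** *Fix $c\ge1$ and a test that passes the truth with probability $1-\varepsilon$. It can be ignorantly passed with probability $1-\varepsilon-n^{-c}$:*

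(i) *in polynomial space;*

(ii) *in time $2^{O(b2^b)}n^{O(1)}$, if the test is deterministic and makes at most $b$ reads;*

(iii) *in polynomial time, if the test uses its coins to select one period and reads only the outcome and forecast of that period.*

PROOF: Let $B$ bound the number of digits read from any forecast. To play a cell, the forecaster announces its left endpoint. He rounds the weights of each lottery to multiples of $2^{-n}$, at a total cost of at most $n2^{-n}$.

(i) Regard a history $h$ as a list of cells and outcomes. For a complete history let $V(h)$ be the probability of FAIL. For an incomplete one let $V(h)$ be the number $v$ of Lemma 2 for $U(j,b)=V(h,j,b)$. The supremum is a maximum over cells and their endpoints. Hence $V$ takes dyadic values with polynomially many digits, and depth-first search computes it in polynomial space.

Choose at each history a forecast within $x$ of the supremum. These forecasts are the conditional probabilities of a distribution whose truthful forecaster fails with probability at least $V(\emptyset)-nx$. Since $x>0$ is arbitrary, $V(\emptyset)\le\varepsilon$. A forecaster who applies Lemma 2 in every period keeps the expectation of $V$ from increasing, whatever the sequence.

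(ii) The test is a binary decision tree of depth at most $b$. It therefore depends on fewer than $2^b$ periods, which can be found by exploring the tree, and we may take $B=b$. Apply the argument of (i) to these periods alone, letting nature output 0 in all others. There are at most $(2^{b+1})^{2^b}$ complete histories.

(iii) Let $U_t(j,b)$ be the probability that the test selects period $t$ and outputs FAIL, when that period shows cell $j$ and outcome $b$. Let $v_t$ be the corresponding supremum. Natures with independent outcomes show that $\sum_t v_t\le\varepsilon$.

In period $t$ apply Lemma 2 to estimates of $U_t$, obtained by simulating the test. Polynomially many simulations make all the estimates used accurate to within $x=n^{-c-1}/4$, except with probability $2^{-n}$. When they are accurate, the expectation of $U_t$ is at most $v_t+2x$ for either outcome. Summing over $t$ completes the proof. *Q.E.D.*

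Suppose that a test passes the truth with probability $1-\varepsilon$, and that all forecasters who ignorantly pass with probability $1-\varepsilon-n^{-c}$ solve formulas of size $n^{\Omega(1)}$. By (iii), it cannot inspect just one period unless BPP = PSPACE. By (ii), it cannot be deterministic with $o(\log n)$ reads unless PSPACE has randomized algorithms running in time $2^{n^{o(1)}}$.

## 4. A PROOF SYSTEM THAT SURVIVES RIGGED CHALLENGES

Fix a formula $\varphi$ of size $m$ and a field $\mathbb F$ with $q=2^\kappa$ elements, identified with $\kappa$-bit strings. Such a field can be constructed deterministically in time polynomial in $\kappa$ (Shoup (1990)). For $y\in\mathbb F^m$, write $y[i\leftarrow e]$ for $y$ with coordinate $i$ replaced by $e$.

Represent the literal $x_i$ by $y_i$ and its negation by $1-y_i$, and let
$$g_0(y)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l(y))\Big).$$
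This polynomial is easy to evaluate and has degree at most 3 in each variable.

Now process the quantifiers from the innermost outward. Before each one, linearize all $m$ variables in turn. This gives polynomials $g_1,\dots,g_K$, where $K=m(m+1)$, satisfying
$$g_j(y)=\Phi_j\big(y_{i_j},\ g_{j-1}(y[i_j\leftarrow0]),\ g_{j-1}(y[i_j\leftarrow1])\big).\tag{1}$$
Here $i_j$ is the variable treated at step $j$. The function $\Phi_j(\tau,a,b)$ is $(1-\tau)a+\tau b$ for a linearization, $ab$ for a universal quantifier, and $a+b-ab$ for an existential one.

Linearization preserves values at Boolean points, so $g_K(0,\dots,0)$ is the truth value of $\varphi$. It raises no individual degree above 3, and quantifiers are applied only to multilinear polynomials. Thus every $g_j$ has degree at most 3 in each variable.

A *question* is a tuple $u=(\varphi,j,y^1,\dots,y^4)$ with $0\le j\le K$ and $y^1,\dots,y^4\in\mathbb F^m$. Its *correct answer* is the $4\kappa$-bit string $(g_j(y^1),\dots,g_j(y^4))$.

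A *claim* is a pair $(y,b)\in\mathbb F^m\times\mathbb F^{K+1}$. It is *wrong in coordinate* $j$ if $b_j\ne g_j(y)$. Let $R$ be the power of two with $8K\le R<16K$, put $d=6m^2(R+3)$, and assume $q>d$.

A *debate* on the question $u$ opens with four claims $(y^1,b^1),\dots,(y^4,b^4)$. The *debate's answer* is $(b^1_j,\dots,b^4_j)$, where $j$ is the index in $u$. Rounds $t=1,\dots,R$ then proceed as follows.

- List the $2m(t+3)$ points $y[i\leftarrow e]$, where $(y,b)$ ranges over all claims made so far, $1\le i\le m$, and $e\in\{0,1\}$. Assign them, in order, to the first $2m(t+3)$ elements of $\mathbb F$. Let $\Gamma_t:\mathbb F\to\mathbb F^m$ be the curve of degree less than $2m(t+3)$ that interpolates them.
- The prover sends univariate polynomials $h_t=(h_{t,0},\dots,h_{t,K})$ of degree at most $d$.
- A *challenge* $r_t\in\mathbb F$ is announced, and the claim $(\Gamma_t(r_t),h_t(r_t))$ is added. All earlier claims are kept.

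The debate is *accepted* if two conditions hold. First, $b_0=g_0(y)$ for every claim $(y,b)$. Second, for every round $t$, every claim $(y,b)$ made before it, and every $j\ge1$,
$$b_j=\Phi_j\big(y_{i_j},\,h_{t,j-1}(\xi_0),\,h_{t,j-1}(\xi_1)\big),\tag{2}$$
where $\xi_e$ is the field element assigned to $y[i_j\leftarrow e]$ in round $t$. Acceptance can be checked in time polynomial in $m$ and $\kappa$.

The *honest* prover opens with true claims and sends $h_{t,j}=g_j\circ\Gamma_t$, which has degree at most $d$. By (1), his debate is accepted for all challenges.

Call the challenge $r_t$ *lucky* if, for some $j$, the polynomials $h_{t,j}$ and $g_j\circ\Gamma_t$ are different but agree at $r_t$. The part of the debate preceding $r_t$ determines the set of lucky values, and there are at most $(K+1)d$ of them.

**LEMMA 3:** *If an accepted debate has at least $K$ rounds whose challenge is not lucky, then its answer is correct.*

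PROOF: Suppose that an opening claim is wrong. Let $j_t$ be the least coordinate in which some claim present after round $t$ is wrong. Then $j_0\le K$. Since claims are kept, $j_t$ never increases. Since the debate is accepted, $j_t\ge1$ for all $t$.

Consider a round $t$ whose challenge is not lucky, and put $j=j_{t-1}$. If $h_{t,j-1}$ were equal to $g_{j-1}\circ\Gamma_t$, then (1) and (2) would make every earlier claim right in coordinate $j$. So the two polynomials differ, and hence they differ at $r_t$. The new claim is therefore wrong in coordinate $j-1$, and $j_t<j_{t-1}$. This cannot happen $K$ times. *Q.E.D.*

Next we show that it is enough to narrow each answer down to a short list.

**LEMMA 4:** *Suppose that a probabilistic procedure, given any question, returns at most $q^{1/3}$ strings, and that these include the correct answer with probability at least $1-x$. Then any formula of size $m$ can be decided with error at most $Kx$, using $K$ calls to the procedure and time polynomial in $m$ and $q$.*

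PROOF: We compute $g_j(z)$ by recursion on $j$, the case $j=0$ being direct. The polynomial $p(\tau)=g_{j-1}(z[i_j\leftarrow\tau])$ has degree at most 3. Its values at four fixed distinct points form the answer to a question. One call therefore gives at most $q^{1/3}$ candidates for $p$.

Two distinct candidates agree at no more than three points, and $\frac32q^{2/3}<q$. Exhaustive search thus finds an $r\in\mathbb F$ at which all distinct candidates take different values. One recursive call computes $p(r)=g_{j-1}(z[i_j\leftarrow r])$. This identifies $p$, provided $p$ is among the candidates, and (1) then gives $g_j(z)$. Apply the procedure to $g_K(0,\dots,0)$. *Q.E.D.*

## 5. PSPACE HARDNESS

We use two published results. The first concerns probabilistically checkable proofs of proximity. It is due to Mie (2009), who builds on Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan (2005).

**FACT 1:** *Let $L$ be a set of pairs $(x,Y)$ of strings that is decidable in nondeterministic polynomial time, and let $\zeta>0$. There are a constant $Q$ and a verifier with the following properties. Given $x$ and $|Y|$, it tosses $O(\log(|x|+|Y|))$ coins and runs in time polynomial in $|x|$ and $\log|Y|$. It nonadaptively reads $Q$ bits of $Y$ and of a proof $\Pi$ of polynomial length. If $(x,Y)\in L$, some proof is accepted with probability 1. If some proof is accepted with probability greater than $1/2$, then $Y$ is within distance $\zeta$ of a string $Y^*$ with $(x,Y^*)\in L$.*

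The second is a case of the linear-degree extractors of Zuckerman (2007).

**FACT 2:** *For every $\eta>0$ there are functions $\mathrm{Ext}:\{0,1\}^J\times\{1,\dots,D\}\to\{0,1\}^{J'}$, computable in time polynomial in $J$, with $D=O(J)$ and $J'\ge J/16$, such that the following holds. If $x$ is uniform on a set of size at least $2^{J/8}$ and $i$ is independent and uniform, then $\mathrm{Ext}(x,i)$ is within total variation distance $\eta$ of uniform.*

Throughout this section $\theta=2^{-10}$. We use the numerical bounds
$$H(\theta^2)\le\theta/2,\qquad H(\theta)\le1/8,\qquad H(4\theta)\le1/24.$$

### 5.1. *Writing a Debate Into the Outcomes*

Let $\kappa\le m$ be a power of two. The $t$th *record* of a debate consists of everything that precedes $r_t$: the question, the opening claims, and $h_1,r_1,\dots,r_{t-1},h_t$. Pad all questions and records to a common length polynomial in $m$.

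Let Enc be a polynomial-time code for these strings with distance at least $1/4$, whose length $N\ge4\kappa$ is a power of two and polynomial in $m$. A Reed–Solomon code of rate at most $1/2$, concatenated with the Hadamard code, will do. A string at distance less than $1/8$ from a codeword determines that codeword.

Divide the initial periods into consecutive blocks
$$X,\ A,\ M_1,\ C_1,\ \dots,\ M_R,\ C_R,\ \Pi,\ Z,$$
with $|X|=|M_t|=N$, $|A|=4\kappa$, and $|C_t|=\kappa$. The lengths of $\Pi$ and $Z$ are given below. In the *image* of a debate:

- $X$ is the encoded question and $A$ is the debate's answer;
- $M_t$ is the encoded $t$th record and $C_t=r_t$.

For any outcome sequence $s$, take the four strings $X$, $A$, $M_1\cdots M_R$, and $C_1\cdots C_R$. Repeat each until it has length $RN$, and concatenate the results to form $Y(s)$. The repetition gives the four strings equal weight, and every bit of $Y(s)$ is a single outcome.

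Let $L$ consist of the pairs $((m,\kappa),Y)$, with $m$ and $\kappa$ in binary, such that $Y$ arises in this way from the image of an accepted debate. Guessing the debate decides $L$ in nondeterministic polynomial time. Apply Fact 1 with $\zeta=\theta^2/4$. By adding dummy queries we may assume that $Q\ge2$ is a power of two.

The block $\Pi$ holds the proof. Let $\rho(s)$ be the probability that the verifier rejects $Y(s)$ and $\Pi$. If $\rho(s)<1/2$, then there is an accepted debate such that each of the four strings is within distance $\theta^2$ of its counterpart in the image.

The block $Z$ holds one bit $z_{\sigma,b}$ for each coin string $\sigma$ of the verifier and each $b\in\{0,1\}^Q$. We say that $Z$ is *set properly* if $z_{\sigma,b}=1$ exactly when $b$ is the string that the verifier reads on coins $\sigma$.

The total length of all blocks is at most $m^{a}$ for an absolute integer constant $a$. Fix $\gamma=1/(a+1)$. Given an integer $c\ge1$, put $m=\lfloor n^\gamma\rfloor$ and let $\kappa$ be the least power of two with
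$$\kappa\ge(c+2)\,\theta^{-1}\lceil\log_2n\rceil .$$
For large $n$ we have $\kappa\le m$ and $q>d$, and the blocks occupy at most the first $n/2$ periods. The field size $q$ is polynomial in $n$. The position of any bit of any block can be computed in time $(\log n)^{O(1)}$.

### 5.2. *A Two-Bit Probe*

Let $\alpha$ be the forecaster's miss rate in $A$, and let $\beta$ be his miss rate in $C_1\cdots C_R$. Define the absolute constants
$$\lambda=\frac1{Q\,2^{Q+1}},\qquad w=\frac\lambda4,\qquad\eta=w\theta,\qquad S_0=\frac38+\frac\lambda2 .$$
Note that $w\le1/64$.

The *probe* is a randomized procedure that may report a *strike*. It does one of four things.

- With probability $w$, it picks a uniform period of $A$ and strikes if that period is a miss.
- With probability $1/4$, it picks a uniform period of $C_1\cdots C_R$ and strikes if that period is a miss.
- With probability $1/2$, it checks the proof. It picks $\sigma$, $b\in\{0,1\}^Q$, and $i\le Q$ uniformly. It reads $z_{\sigma,b}$ and the $i$th bit $y_i$ that the verifier would read on coins $\sigma$. If $z_{\sigma,b}=0$, or if the verifier would reject on seeing $b$, it strikes with probability $1/2$. Otherwise it strikes with probability $\frac12+\frac1{2Q}$ if $y_i=b_i$, and with probability $\frac1{2Q}$ if $y_i\ne b_i$.
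- With the remaining probability, it does not strike.

The probe makes at most two reads, tosses $O(\log n)$ fair coins, and runs in time $(\log n)^{O(1)}$. Let $S$ be its probability of striking, given all outcomes and forecasts.

Fix $\sigma$, and let $y\in\{0,1\}^Q$ be the string the verifier reads. The proof check strikes with probability
$$\frac12+\lambda\sum_{b\text{ accepting}}z_{\sigma,b}\,\big(1-|\{i:y_i\ne b_i\}|\big).$$
Only the term $b=y$ can be positive. So the sum is at most 1 if $y$ is accepting and at most 0 otherwise, with equality when $Z$ is set properly. Averaging over $\sigma$ and adding the other two checks gives
$$S\le S_0-2w\rho+\tfrac14\big(\beta-\tfrac12\big)+w\alpha,\tag{3}$$
with equality when $Z$ is set properly.

**LEMMA 5:** *For every nature $P$, the truthful forecaster has $S\le S_0+\frac54\eta$ with probability at least $1-n^{-c-1}$.*

PROOF: We define some unlikely events and show that the bound holds outside them.

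If $X$ is at distance less than $1/8$ from the encoding of a question, that question and its correct answer are determined before $A$ begins. Let $E_0$ be the event that this happens, that $A$ is within distance $\theta^2$ of the correct answer, and that $\alpha\ge\theta$. By Lemma 1(i),
$$P(E_0)\le2^{4\kappa H(\theta^2)}\,2^{-4\theta\kappa}\le2^{-2\theta\kappa}\le n^{-2c-4}.$$

Similarly, if $M_t$ is at distance less than $1/8$ from the encoding of a $t$th record, that record and its set of lucky challenges are determined before $C_t$ begins. Let $E_t$ be the event that this happens, that $C_t$ is within distance $\theta$ of one of those lucky values, and that $C_t$ has at least $\kappa/4$ misses. By Lemma 1(i),
$$P(E_t)\le(K+1)d\;2^{\kappa H(\theta)}\,2^{-\kappa/4}\le(K+1)d\;2^{-\kappa/8}.$$
Since $R(K+1)d\le RN\le n$, the events $E_1,\dots,E_R$ have total probability at most $n2^{-\kappa/8}$.

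Finally, Lemma 1(ii) shows that $\beta>1/2+\eta$ has probability at most $e^{-2\eta^2R\kappa}$. These probabilities sum to at most $n^{-c-1}$. Assume from now on that none of the events occurs.

We claim that $\rho\ge1/2$, or $\beta<2/5$, or $\alpha<\theta$. Suppose that all three fail. As $\rho<1/2$, there is an accepted debate whose image is within distance $\theta^2$ of the outcomes in each of the four strings. Call round $t$ *good* if

- $M_t$ is at distance less than $1/8$ from the debate's encoded $t$th record,
- $C_t$ is within distance $\theta$ of the debate's challenge $r_t$, and
- $C_t$ has at least $\kappa/4$ misses.

By Markov's inequality, the first condition fails in at most a fraction $8\theta^2$ of the rounds, and the second in at most a fraction $\theta$. Since $\beta\ge2/5$, the third holds in at least a fraction $1/5$. Hence at least $R/8\ge K$ rounds are good.

In a good round, the record determined by $M_t$ is the debate's own record. Because $E_t$ does not occur, $r_t$ is not lucky. By Lemma 3, the debate's answer is correct. Now $X$ determines the debate's question, $A$ is within distance $\theta^2$ of its correct answer, and $\alpha\ge\theta$. This is the event $E_0$, a contradiction. The claim follows.

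Now use (3), together with $\beta\le1/2+\eta$ and $\alpha\le1$. If $\rho\ge1/2$, then $S\le S_0-w+\eta/4+w$. If $\beta<2/5$, then $S\le S_0-1/40+w$. If $\alpha<\theta$, then $S\le S_0+\eta/4+\eta$. In each case $S\le S_0+\frac54\eta$. *Q.E.D.*

For a question $u$, let $P_u$ be the following nature. It writes the image of the honest debate on $u$, drawing each challenge with fresh fair coins. It then writes a proof $\Pi$ that is accepted with probability 1, and sets $Z$ properly. In all later periods it tosses fair coins. This distribution does not depend on the forecaster.

**LEMMA 6:** *Under $P_u$, every forecaster has $\mathbb E[S]=S_0+w\,\mathbb E[\alpha]$. Moreover, the probability that both $\alpha>4\theta$ and $S<S_0+\frac{15}4\eta$ is at most $n^{-c-1}$.*

PROOF: Under $P_u$ we have $\rho=0$ and equality in (3). By Lemma 1(iii), $\mathbb E[\beta]=1/2$, which gives the first statement. By the same lemma, $\beta\ge1/2-\eta$ except with probability $e^{-2\eta^2R\kappa}\le n^{-c-1}$. If $\beta\ge1/2-\eta$ and $\alpha>4\theta$, then $S\ge S_0-\eta/4+4\eta$. *Q.E.D.*

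**LEMMA 7:** *Forecasters who, for every question $u$, have $\alpha\le4\theta$ with probability at least $n^{-c}/2$ under $P_u$ solve formulas of size $m$.*

PROOF: Under $P_u$, the block $X$ is $\mathrm{Enc}(u)$ and the block $A$ is the correct answer. So $\alpha$ depends only on $u$ and the forecaster's coins.

A *pattern* is a string of length $4\kappa$ in which at most a fraction $4\theta$ of the bits are ones. There are at most $2^{4\kappa H(4\theta)}\le q^{1/6}$ patterns. To *try* a pattern, start the forecaster with fresh coins and feed him $\mathrm{Enc}(u)$. Then, in each period of $A$, feed him his own call, flipped if the pattern has a one in that position.

For fixed coins, the string fed in $A$ is the correct answer exactly when the pattern marks the misses that the forecaster would make on the correct answer. The success probabilities of all patterns therefore sum to at least $n^{-c}/2$.

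Try every pattern $\lfloor q^{1/6}\rfloor$ times, independently. This lists at most $q^{1/3}$ strings. The list omits the correct answer with probability at most
$$\exp\big(-\lfloor q^{1/6}\rfloor\, n^{-c}/2\big)\le e^{-n}.$$
Since $q$ is polynomial in $n$, Lemma 4 completes the proof. *Q.E.D.*

### 5.3. *The Tests*

The *two-bit test* takes $c=1$, runs the probe once, and outputs FAIL if it strikes. Put $p_0=S_0+2\eta$ and $p_1=S_0+3\eta$, so that $0<p_0<p_1<1$.

**THEOREM 3:** *The two-bit test is randomized, makes at most two reads, and runs in time $(\log n)^{O(1)}$. For sufficiently large $n$ it passes the truth with probability $1-p_0$, and forecasters who ignorantly pass it with probability $1-p_1$ solve formulas of size $\lfloor n^\gamma\rfloor$.*

PROOF: The probability of FAIL is $\mathbb E[S]$. For the truthful forecaster, Lemma 5 bounds this by $S_0+\frac54\eta+n^{-2}\le p_0$.

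If $\mathbb E[S]\le p_1$ under $P_u$, then $\mathbb E[\alpha]\le3\theta$ by Lemma 6. Markov's inequality gives $\alpha\le4\theta$ with probability at least $1/4$. This holds for every $u$, so Lemma 7 applies. *Q.E.D.*

Lemmas 5 and 6 control $S$ with high probability, so repeating the probe on the same record widens the gap.

**THEOREM 4:** *For every constant $0<\varepsilon<1/2$ there is a randomized test that makes $O(\log(1/\varepsilon))$ reads and runs in time $(\log n)^{O(1)}$, with the following properties for sufficiently large $n$. It passes the truth with probability $1-\varepsilon$, and forecasters who ignorantly pass it with probability $\varepsilon$ solve formulas of size $\lfloor n^\gamma\rfloor$.*

PROOF: Take $c=1$. Run $O(\log(1/\varepsilon))$ independent probes, enough for the frequency of strikes to be within $\eta$ of $S$ except with probability $\varepsilon/4$. Output FAIL if the frequency exceeds $S_0+\frac52\eta$.

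By Lemma 5, the truth is failed with probability at most $\varepsilon/4+n^{-2}\le\varepsilon$. By Lemma 6, under $P_u$ a forecaster both passes and has $\alpha>4\theta$ with probability at most $\varepsilon/4+n^{-2}$. If he passes with probability $\varepsilon$, he therefore has $\alpha\le4\theta$ with probability at least $\varepsilon/2$. Lemma 7 applies. *Q.E.D.*

To make the test deterministic, we let nature supply its coins. Nature may bias them, so we use them only when the forecaster found them hard to predict, and we pass them through an extractor.

Given $c$, choose a multiple $J=\Theta(\log n)$ of 16 such that $2^{-J/8}\le n^{-c-1}$ and $J/16$ is at least the number of coins the probe tosses. Take Ext from Fact 2, with our constant $\eta$. Let $x$ be the last $J$ outcomes. Run the probe with coins $\mathrm{Ext}(x,i)$ for each $i\le D$, and let $\hat S(x)$ be the frequency of strikes.

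The *spot-check test* outputs FAIL if both of the following hold, and PASS otherwise.

(a) At least $J/4$ of the last $J$ periods are misses.

(b) $\hat S(x)>S_0+\frac52\eta$.

**THEOREM 5:** *For every integer $c\ge1$, the spot-check test is deterministic, makes $O(\log n)$ reads, and runs in time $(\log n)^{O(1)}$. For sufficiently large $n$:*

(i) *It passes the truth with probability $1-n^{-c}$.*

(ii) *Forecasters who ignorantly pass it with probability $n^{-c}$ solve formulas of size $\lfloor n^\gamma\rfloor$. In particular, unless BPP = PSPACE, no polynomial-time forecaster does so for all large $n$.*

PROOF: The test makes at most $2J+2D=O(\log n)$ reads. Its running time is polylogarithmic because those of the probe and of Ext are.

The probe looks only at the first $n/2$ periods. So $S$ and the function $\hat S$ are determined before the last $J$ periods begin. Call $x$ *misleading* if $|\hat S(x)-S|>\eta$. If at least $2^{J/8}$ strings had $\hat S(x)>S+\eta$, the uniform distribution on them would contradict Fact 2. The same holds for $\hat S(x)<S-\eta$. Hence fewer than $2^{J/8+1}$ strings are misleading.

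(i) If the test outputs FAIL, then either $S>S_0+\frac54\eta$, or $x$ is misleading and has at least $J/4$ misses. For the truthful forecaster, the first event has probability at most $n^{-c-1}$ by Lemma 5. By Lemma 1(i), the second has probability at most
$$2^{J/8+1}\,2^{-J/4}\le2n^{-c-1}.$$
The total is at most $n^{-c}$.

(ii) Fix a question $u$. Under $P_u$, the string $x$ is uniform and independent of the earlier outcomes and of the forecaster's coins. Suppose that the forecaster passes and has $\alpha>4\theta$. Then $S<S_0+\frac{15}4\eta$, or $x$ is misleading, or (a) fails. By Lemma 6, the count of misleading strings, and Lemma 1(iii), the probability of this is at most
$$n^{-c-1}+2^{1-7J/8}+e^{-J/8}\le3n^{-c-1}\le n^{-c}/2 .$$
A forecaster who ignorantly passes with probability $n^{-c}$ therefore has $\alpha\le4\theta$ with probability at least $n^{-c}/2$, for every $u$. Lemma 7 applies. *Q.E.D.*

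## 6. CONCLUSION

Fortnow and Vohra showed that a linear-time test can force an ignorant forecaster to solve PSPACE-hard problems. The same is true of a deterministic test that reads logarithmically many bits, and of a randomized test that reads two. By Theorem 2, polynomial space always suffices for the forecaster, up to an inverse-polynomial loss in probability. Under the complexity assumptions stated in Section 3, the two cannot be reduced to one, nor the logarithm to anything of smaller order.

We have not optimized the constants. The gap $p_1-p_0$ and the exponent $\gamma$ are very small, and it would be interesting to know the largest gap that a test inspecting two periods can enforce. Our natures $P_u$ act as provers for PSPACE, like those in the main theorem of Fortnow and Vohra, so the results here do not address efficiently sampleable distributions.
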